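# On a short proof of the layerwise approximation bound for quantized neural networks

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a simpler proof of the general approximation bound of Houache, Aujol and Traonmilin for neural networks with quantized weights. The original argument estimates the errors and the hidden activations by two inductions, and then recombines the estimates. We replace these three steps by one short induction, with no auxiliary lemma: the hypotheses can be written so that they survive the removal of the first layer, with the same constant. The argument also gives the bias-free and convolutional bounds. Its constant is optimal when perturbations are measured by the sum of their operator norms.

## 1 Introduction

Post-training quantization replaces the parameters $\theta$ of a network $R_\theta$ by low-precision parameters $\theta'$. A worst-case guarantee for this operation is an inequality

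$$
\sup_{x\in\Omega}\|R_\theta(x)-R_{\theta'}(x)\|_\infty\le K\,\|\theta-\theta'\|_\infty ,
$$

where $\Omega$ is the set of inputs and $K$ is explicit. Houache et al. (2026a, Theorem 4.1) obtain such a guarantee when the biases are not quantized. They allow a different norm bound $r_\ell$ at each layer, possibly smaller than $1$.

The difficulty comes from the biases. A layer of small norm can almost erase the input, after which a bias can restore a large signal. The size of a hidden activation is therefore governed by a maximum of partial products of the $r_\ell$. The original proof computes this maximum at every depth and inserts it into a separate error propagation formula. This raises a question: can the same constant be reached without either computation?

We show that it can. Our contributions are the following.

**A single induction:** We remove the first layer and apply the statement being proved to the rest of the network. Checking its hypotheses takes one line, inequality (9). The whole proof is in Appendix A.

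**One statement for three bounds:** The general, bias-free and convolutional theorems of Houache et al. (2026a) follow from Theorem 4.1 by choosing a constant and counting the entries in a row.

**Optimality of the hypotheses:** For ReLU networks, the conditions carried by the induction are also necessary for its conclusion to hold uniformly (Theorem 4.4). This complement is not used in the proof.

## 2 Related Works

A standard approach to parameter perturbations follows two quantities through the network: the distance between the activations of the two networks, and the size of these activations. Neyshabur et al. (2018, Lemma 2) use it for small perturbations of bias-free networks. Gonon et al. (2023, Theorem III.1) treat networks with biases under a common norm bound $r\ge1$, and also give lower bounds. Houache et al. (2026a) adapt Lemma C.1 of that paper and add an activation estimate for arbitrary $r_\ell$. Theirs is the closest work, and the only proof of their theorem that we know. Their later probabilistic analysis (Houache et al., 2026b) also tracks an error bound and an activation bound.

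Another approach replaces the layers one at a time. Long and Sedghi (2020, Section 2.3) obtain in this way a bound for bias-free networks in terms of the sum of the spectral norms of the perturbations. Taheri et al. (2020, Section 4 and its proofs) split a bias-free network into an inner and an outer part. Their constant already contains the largest product of layer norms with one factor omitted. Both arguments need the size of the input of the modified layer, which without biases is bounded by a single product.

Our use of the triangle inequality is classical: unrolled, it is this layer-by-layer replacement. The partial products in the bound are those of Houache et al. (2026a). Our contribution is the induction hypothesis, which makes the activation estimate and the recombination unnecessary.

## 3 Preliminaries

We fix the notation and state the theorem to be proved. For a vector, $\|\cdot\|$ is the $\ell^\infty$ norm. For a matrix, $\|\cdot\|_{\mathrm{op}}$ is the induced operator norm. An empty product equals $1$.

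**Definition 3.1. Network.** Given a depth $L$ and widths $N_0,\dots,N_L\ge1$, a parameter is a tuple $\theta=(\tilde W_1,\dots,\tilde W_L)$. Here $\tilde W_\ell=(W_\ell\ \ b_\ell)$ consists of a weight matrix $W_\ell\in\mathbb R^{N_\ell\times N_{\ell-1}}$ and a bias $b_\ell\in\mathbb R^{N_\ell}$. With $\tilde u=\binom u1$, we set

$$
f_\ell(u)=\sigma(\tilde W_\ell\tilde u)=\sigma(W_\ell u+b_\ell),\qquad R_\theta=f_L\circ\dots\circ f_1 .
$$

The activation $\sigma$ acts coordinatewise. It may be the ReLU or any other $1$-Lipschitz function with $\sigma(0)=0$. Primes denote the corresponding objects for $\theta'$, and $\|\theta-\theta'\|_\infty$ is the largest absolute difference between corresponding entries. The input domain is $\Omega=[-D,D]^{N_0}$.

**Definition 3.2. Admissible pairs and partial products.** Fix $r_1,\dots,r_L\ge0$. A pair $(\theta,\theta')$ is *admissible* if, for every $\ell$,

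$$
b_\ell=b'_\ell,\qquad \|\tilde W_\ell\|_{\mathrm{op}}\le r_\ell,\qquad \|\tilde W'_\ell\|_{\mathrm{op}}\le r_\ell .
$$

We write

$$
\delta_\ell=\|W_\ell-W'_\ell\|_{\mathrm{op}},\qquad
P_{i,\ell}=\prod_{\substack{j=i\\ j\ne\ell}}^{L}r_j\quad(1\le i\le\ell\le L).
$$

**Theorem 3.3** (General approximation bound; Houache et al., 2026a, Theorem 4.1). *For every admissible pair,*

$$
\sup_{x\in\Omega}\|R_\theta(x)-R_{\theta'}(x)\|\le \max(D,1)\Big(\sum_{\ell=1}^LN_{\ell-1}\Big)\,r_{mean}^{L-1}\,\|\theta-\theta'\|_\infty, \tag{1}
$$

*where*

$$
r_{mean}^{L-1}:=\max\big(\{P_{1,1}\}\cup\{P_{i,\ell}:1\le i<\ell\le L\}\big). \tag{2}
$$

**Remark 3.4** (The term $\ell=1$). The original paper writes (2) as $\max_{1\le\ell\le L}\max_{1\le i\le\ell-1}P_{i,\ell}$, where the inner range is empty for $\ell=1$. In its proof, the term $\ell=1$ carries the factor $r_2\cdots r_L=P_{1,1}$. Formula (2) makes this convention explicit.

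The term cannot be discarded. Take a ReLU network with $L=2$, all widths $1$, $D=1$ and no biases. Let $(W_1,W_2)=(r_1,r_2)=(1,3)$ and $(W_1',W_2')=(0,3)$. The error at $x=1$ is $3$, whereas without $P_{1,1}$ the right side of (1) would be $2$.

**The convolutional case.** Suppose that layer $\ell$ applies $p_\ell\times p_\ell$ filters to $c_{\ell-1}$ input channels. Then $W_\ell-W'_\ell$ is the matrix of the convolution by the differences of the filters. Each of its rows therefore has at most $p_\ell^2c_{\ell-1}$ nonzero entries.

## 4 Theoretical results

We begin with the form of the bound that suits the induction, and then specialize it. It concerns one input at a time, and it keeps the conditions that involve this input apart from those that do not.

**Theorem 4.1** (Pointwise approximation bound). *Let $(\theta,\theta')$ be admissible and let $x\in\mathbb R^{N_0}$. Suppose that $C$ satisfies*

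$$
\|x\|\,P_{1,\ell}\le C\quad\text{for }1\le\ell\le L, \tag{I}
$$

$$
P_{i,\ell}\le C\quad\text{for }1\le i<\ell\le L. \tag{B}
$$

*Then*

$$
\|R_\theta(x)-R_{\theta'}(x)\|\le C\sum_{\ell=1}^L\delta_\ell . \tag{3}
$$

*If all biases vanish, condition (B) can be omitted.*

Theorem 3.3 follows with $C=\max(D,1)\,r_{mean}^{L-1}$.

**Remark 4.2** (Meaning of the conditions). A signal reaching the perturbed layer $\ell$ comes either from the input or from the bias of an earlier layer $i$. Conditions (I) and (B) correspond to these two sources. When the first layer is removed, the input and the first bias merge into the input of the shorter network.

**Corollary 4.3** (Bias-free and convolutional bounds; Houache et al., 2026a, Theorems A.4 and 4.4). *Let $(\theta,\theta')$ be admissible with zero biases, and set $r_{conv}^{L-1}:=\max_\ell P_{1,\ell}$. Then*

$$
\sup_{x\in\Omega}\|R_\theta(x)-R_{\theta'}(x)\|\le D\Big(\sum_{\ell=1}^Ls_\ell\Big)\,r_{conv}^{L-1}\,\|\theta-\theta'\|_\infty , \tag{4}
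$$

*where $s_\ell=N_{\ell-1}$ for a dense layer and $s_\ell=p_\ell^2c_{\ell-1}$ for a convolutional layer.*

**Theorem 4.4** (Optimality). *Let $\sigma$ be the ReLU, and fix the widths and $r_1,\dots,r_L>0$. Inequality (3) holds for all admissible pairs and all $x\in\Omega$ if and only if $C$ satisfies (B) and $DP_{1,\ell}\le C$ for every $\ell$.*

**Remark 4.5** (Size of the constant). The best $C$ can be much smaller than $\max(D,1)\,r_{mean}^{L-1}$. For $(r_1,r_2,r_3)=(\varepsilon,1,\varepsilon)$ and $D=1/\varepsilon>1$, these constants are $1$ and $1/\varepsilon$ respectively. Theorem 4.4 concerns the distance $\sum_\ell\delta_\ell$, and makes no claim about the best constant for $\|\theta-\theta'\|_\infty$.

## 5 Comparison of the proofs

Table 1 lists the steps of the original proof and what becomes of them here.

| Step | Houache et al. (2026a) | This paper |
|---|---|---|
| Express the error through the hidden activations | Lemma A.2, a first induction | Replaced by a direct induction on (3) |
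| Bound each activation by a maximum of partial products | Lemma A.3, a second induction | Only a one-layer bound is used |
| Substitute, re-index and merge the nested maxima | Proof of their Theorem 4.1 | Not needed, since $C$ never changes |
| Pass from operator norms to entries | Lemma A.1, the row-sum formula | Only its upper bound is used |
| Treat networks without biases | A further activation bound and recombination | The same induction |

*Table 1: Ingredients of the two proofs.*

Using the layer replacement of Long and Sedghi (2020) in the original proof would shorten its first step. The second and third steps, which handle the biases, would remain.

The saving depends on the end from which a layer is removed. Removing the last layer leaves an error term proportional to the last hidden activation. An error bound for the shorter network says nothing about the size of that activation, so a second estimate is required. Removing the first layer leaves an error term proportional to the input, whose size is given. Moreover, all the products $P_{i,\ell}$ run up to layer $L$, so those of the shorter network are already among those of the full network.

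## 6 Conclusion and Perspectives

The layerwise approximation bound follows from one induction, because conditions (I) and (B) pass from a network to the network formed by its later layers. The same conditions describe the optimal constant in (3). It would be interesting to find an equally simple description of the optimal constant for entrywise perturbations in the presence of biases. There, the worst cases of the different layers need not occur in the same network.

## A Proof of main results

**Proof of Theorem 4.1.** We use induction on $L$. For $L=0$, both networks are the identity and both sides of (3) vanish.

Let $L\ge1$. Put $y=f_1(x)$ and $y'=f_1'(x)$, and let $G$ and $G'$ be the networks formed by layers $2,\dots,L$ of $\theta$ and $\theta'$. Then

$$
\|R_\theta(x)-R_{\theta'}(x)\|\le\|G(y)-G(y')\|+\|G(y')-G'(y')\| . \tag{5}
$$

*First term.* Since $\sigma$ is $1$-Lipschitz and $b_1=b_1'$,

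$$
\|f_\ell(u)-f_\ell(v)\|\le\|\tilde W_\ell(\tilde u-\tilde v)\|\le r_\ell\|u-v\|,\qquad
\|y-y'\|\le\|(W_1-W_1')x\|\le\delta_1\|x\| . \tag{6}
$$

The composition $G$ is thus Lipschitz with constant $r_2\cdots r_L=P_{1,1}$, and (I) gives

$$
\|G(y)-G(y')\|\le P_{1,1}\,\delta_1\|x\|\le C\delta_1 . \tag{7}
$$

*Second term.* We check that $G$ and $G'$ satisfy the hypotheses at the input $y'$, with the same $C$. Keeping the original layer numbers, their condition (B) is the part $i\ge2$ of the given condition (B). Since $|\sigma(t)|\le|t|$,

$$
\|y'\|\le\|\tilde W_1'\tilde x\|\le r_1\max(\|x\|,1). \tag{8}
$$

For $2\le\ell\le L$ we have $r_1P_{2,\ell}=P_{1,\ell}$. Hence (I) and the part $i=1$ of (B) give

$$
\|y'\|\,P_{2,\ell}\le\max\big(\|x\|\,P_{1,\ell},\;P_{1,\ell}\big)\le C , \tag{9}
$$

which is their condition (I). By induction, the second term of (5) is at most $C\sum_{\ell=2}^L\delta_\ell$. Adding (7) proves (3).

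If all biases vanish, (8) improves to $\|y'\|\le r_1\|x\|$. The second entry of the maximum in (9) then disappears, and (B) is never used. $\square$

**Proof of Theorem 3.3 and Corollary 4.3.** Suppose that each row of $W_\ell-W_\ell'$ has at most $s_\ell$ nonzero entries. Each coordinate of $(W_\ell-W'_\ell)u$ is then a sum of at most $s_\ell$ terms of absolute value at most $\|\theta-\theta'\|_\infty\|u\|$. Therefore

$$
\delta_\ell\le s_\ell\,\|\theta-\theta'\|_\infty . \tag{10}
$$

We may always take $s_\ell=N_{\ell-1}$, and for a convolutional layer we may take $s_\ell=p_\ell^2c_{\ell-1}$.

Let $x\in\Omega$. By (2), the constant $C=\max(D,1)\,r_{mean}^{L-1}$ satisfies (I) and (B), so (3) and (10) give (1). Without biases only (I) is required. It holds with $C=D\,r_{conv}^{L-1}$, which gives (4). $\square$

## B Calculations for the optimal constant

**Proof of Theorem 4.4.** The conditions are sufficient by Theorem 4.1.

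For necessity, let $e_1$ denote the first basis vector in any dimension. Let $E_j\in\mathbb R^{N_j\times N_{j-1}}$ have the entry $1$ in position $(1,1)$ and zeros elsewhere. Fix $\ell$. In both constructions below, $\theta'$ is obtained from $\theta$ by replacing $W_\ell=r_\ell E_\ell$ by $0$.

*Signal from the input.* Take $W_j=r_jE_j$ and $b_j=0$ for all $j$, and $x=De_1$. Then

$$
\|R_\theta(x)\|=D\,r_1\cdots r_L=DP_{1,\ell}\,r_\ell .
$$

*Signal from a bias.* Let $i<\ell$. Take $W_j=0$ for $j\le i$ and $W_j=r_jE_j$ for $j>i$. Take $b_i=r_ie_1$ and all other biases zero. Then, for any $x$,

$$
\|R_\theta(x)\|=r_i\cdots r_L=P_{i,\ell}\,r_\ell .
$$

In both cases, each of $\tilde W_j$ and $\tilde W_j'$ is zero or has a single nonzero entry, equal to $r_j$. The pair is thus admissible, and $\sum_j\delta_j=r_\ell$. Also $R_{\theta'}(x)=0$, because $W'_\ell=0$ and $b_j=0$ for $j\ge\ell$. Dividing (3) by $r_\ell$ gives $DP_{1,\ell}\le C$ in the first case and $P_{i,\ell}\le C$ in the second. $\square$
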